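# Tight Bounds for Multi-Label Learning with Label Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-label methods are designed to exploit label correlations, but existing generalization bounds do not say how much these correlations are worth. We answer this question for every label distribution and every example-based evaluation metric. For label-specific linear classes whose capacity is at least logarithmic in the number of labels $c$, the minimax risk equals the value of an explicit linear program, up to universal constants. It is attained by learning the labels separately and then decoding. Up to a missing-mass term, the label distribution need not be known. For Subset loss, we also determine the agnostic excess risk for every label distribution, up to logarithmic terms. It is independent of $c$, uniformly over a set of label vectors, exactly when that set forms an error-correcting code. This corrects recently claimed label-independent bounds. For Hamming loss, we show that correlations can reduce the risk by a factor of order $c/\log c$, and asymptotically by no more.

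## 1. Introduction

In multi-label learning, each instance carries a vector of $c$ binary labels. These labels co-occur, exclude one another and obey hierarchies. Using such correlations is the main reason to treat the problem as more than $c$ binary tasks.

Generalization theory has concentrated on the dependency on $c$ and on the number of examples $n$. Zhang & Zhang (2025) state bounds of order $\widetilde O(1/\sqrt n)$ and $\widetilde O(1/n)$ with only logarithmic dependency on $c$. They leave two problems open: 1) introducing label correlations explicitly into the analysis, and 2) proving lower bounds. These problems turn out to be inseparable. Without correlations, label-independent bounds for Subset loss are impossible. With correlations, the correct rate is not determined by the sparsity or the covariance matrix of the labels.

In this paper, we solve both problems for decoupled function classes. Suppose label $j$ has capacity $d_j$ and approximation error $\eta_j$. We show that learning is as hard as decoding a label vector in which an adversary corrupts label $j$ with probability $\eta_j+d_j/n$. Our main contributions are:

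- We prove upper and lower bounds that match up to universal constants, for every label distribution and every example-based metric.
- We determine the slow and fast agnostic rates of Subset loss for every label distribution, and characterize when they are independent of $c$.
- We determine the largest gain that correlations can give under Hamming loss.

## 2. Related Work

Vector-contraction inequalities give bounds that hold for all label distributions (Wu & Zhu, 2020; Foster & Rakhlin, 2019; Reeve & Kabán, 2020). For Subset loss and decoupled classes of capacity $d$, the best of these have slow and fast rates $\widetilde O(\sqrt{cd/n})$ and $\widetilde O(cd/n)$. Recent multiclass results (Pabbaraju, 2026; Li et al., 2026) also apply, through dimensions that are of order at least $cd$ for such classes. Here we replace $c$ by an optimal function of the label distribution, which can be a constant.

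Yu et al. (2014) model correlations by coupling the weights, and Busa-Fekete et al. (2022) assume sparse labels. Dembczyński et al. (2012) study how dependence affects Bayes predictors, and observe that under Hamming loss only the conditional marginals matter. Wang et al. (2023) analyze inference under label constraints. Wu et al. (2023) bound Macro-Averaged AUC in terms of label frequencies. None of these works gives a minimax rate for an arbitrary label distribution.

The closest ideas come from output coding. That a large minimum distance converts small binary errors into a small multiclass error is classical (Dietterich & Bakiri, 1995; Allwein et al., 2000), and Daniely et al. (2012) bound the dimension of the resulting classes. Minimax prediction through linear programming appears in Balsubramani & Freund (2015) and Mazzetto et al. (2022). Describing minimax rates by a modulus goes back to Donoho & Liu (1991). Here we find the optimal decoder for every distribution and metric, and prove that no learner is better by more than a constant factor.

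## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $\mathcal Y=\{-1,+1\}^c$. A *task* is a distribution $P$ on $\mathcal X\times\mathcal Y$, with label marginal $P_Y$. A learner receives $n$ i.i.d. examples. It may be randomized and may output any predictor. The function class is decoupled: $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_c$. We adopt the usual measurability conventions.

Label correlations of all orders are described by a distribution $Q$ on $\mathcal Y$. A *$Q$-domain* is a finitely supported distribution over tasks whose label marginals average to $Q$. It models a learner who knows the label statistics of an application, but not the particular task. A single task with $P_Y=Q$ is a special case, which we also treat separately.

### 3.2. Related Evaluation Metrics

An evaluation metric is any function $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$, where $\mathcal A$ is a finite set of predictions. The risk of a predictor $h$ is $R(h)=\mathbb E\,\ell(h(x),y)$. Two examples with $\mathcal A=\mathcal Y$ are:

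**Hamming Loss**: $\ell_H(z,y)=\frac1c\sum_j\mathbb 1(z_j\ne y_j)$.

**Subset Loss**: $\ell_S(z,y)=\mathbb 1(z\ne y)$.

Ranking loss, coverage, and the losses associated with precision@$k$ and the example-based F-measure are also covered.

### 3.3. Related Complexity Measures

For weights $a\in[0,\infty)^c$, write $\Delta_a(y,z)=\sum_j a_j\mathbb 1(y_j\ne z_j)$.

**Definition 3.1** (Decoding risk). For $\boldsymbol\delta\in[0,\infty)^c$, let
$$\Omega(Q,\boldsymbol\delta)=\max_{(y,z)}\ \min_{g:\mathcal Y\to\mathcal A}\mathbb E\,\ell(g(z),y).$$
The maximum is over joint laws on $\mathcal Y\times\mathcal Y$ with $y\sim Q$ and $\Pr(z_j\ne y_j)\le\delta_j$ for all $j$.

**Definition 3.2** (Self-coupling modulus). If $\ell$ is a distance on $\mathcal Y$, let $\omega(Q,\boldsymbol\delta)$ be the maximum of $\mathbb E\,\ell(y,y')$ over couplings with $y\sim Q$, $y'\sim Q$ and $\Pr(y_j\ne y_j')\le\delta_j$ for all $j$.

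In both definitions, a scalar argument $u$ stands for $(u,\dots,u)$.

**Definition 3.3** (Separation number and profile). For $\mathcal C\subseteq\mathcal Y$, let
$$\kappa(\mathcal C)=\min\Big\{\sum_ja_j:\ a\ge0,\ \Delta_a(y,y')\ge1\text{ for all distinct }y,y'\in\mathcal C\Big\}.$$
The separation profile of $Q$ is
$$\Psi(u)=\min_{\mathcal C\subseteq\mathcal Y}\big\{Q(\mathcal Y\setminus\mathcal C)+u\,\kappa(\mathcal C)\big\}.$$

Thus $1/\kappa(\mathcal C)$ is the relative minimum distance of $\mathcal C$, viewed as a code, under the best weighting of the labels. The profile allows rare label vectors to be discarded. Note that $\Psi(u)$ is non-decreasing and $\Psi(u)/u$ is non-increasing.

## 4. Tight Bounds for Correlated Labels

In this section, we first state the assumptions. We then obtain a decoder by duality, and finally show that it is minimax optimal. **All proofs are in the appendix.**

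**Assumption 4.1.** Each $\mathcal F_j$ has an integer capacity $d_j\ge1$ in one of two senses:

- **(N)** $\mathcal F_j=\{\langle w,\phi_j(\cdot)\rangle:\|w\|^2\le d_j\}$, where $\|\phi_j(x)\|\le1$ in a Hilbert space.
- **(V)** $\mathcal F_j$ is $\{-1,+1\}$-valued, with VC dimension at most $d_j$.

Case (N) is the decoupled class of Zhang & Zhang (2025), with $d_j=B^2$. The lower bounds are proved for the following natural instances.

**Assumption 4.2.** The input is $x=(x^{(1)},\dots,x^{(c)})$. In case (N), $\phi_j(x)=x^{(j)}$ ranges over the unit ball of $\ell_2$. In case (V), $\mathcal F_j$ consists of the homogeneous halfspaces in $x^{(j)}\in\mathbb R^{d_j}$. Moreover, $d_j\ge40\log_2(2c)$.

Fix $\eta_1,\dots,\eta_c\ge0$. Call a task *admissible* if $\inf_{f\in\mathcal F_j}\mathbb E(f(x)-y_j)^2\le\eta_j$ for all $j$, and put
$$\delta_j=\eta_j+d_j/n.$$
Let $\mathcal M_n(Q)$ be the infimum over learners of the largest expected risk on a $Q$-domain of admissible tasks.

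**Lemma 4.3.** *$\Omega(Q,\boldsymbol\delta)$ is the minimum of $\mathbb E_Q\varphi+\sum_ja_j\delta_j$ over $\varphi\ge0$, $a\ge0$ and randomized decoders $g$ such that*
$$\mathbb E_g\,\ell(g(z),y)\le\varphi(y)+\Delta_a(y,z)\qquad\text{for all }y,z.\tag{1}$$
*In particular, $\Omega$ is concave in $Q$, and $\Omega(Q,t\boldsymbol\delta)\ge t\,\Omega(Q,\boldsymbol\delta)$ for $t\in[0,1]$.*

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold. For every label distribution $Q$, every evaluation metric $\ell$ and every $n\ge1$,*
$$\frac1{1920}\,\Omega(Q,\boldsymbol\delta)\ \le\ \mathcal M_n(Q)\ \le\ 20\,\Omega(Q,\boldsymbol\delta).$$
*The upper bound needs only Assumption 4.1. It is attained by learning each label separately and applying the decoder of Lemma 4.3.*

*Remark* 4.5. The lower bound applies to all learners, including classifier chains and jointly trained models. In the worst case over tasks, a single decoding step therefore extracts everything that correlations offer, up to a constant. Since the $\delta_j$ may differ, the theorem also measures how much easy labels help hard ones.

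Next, we fix the label marginal exactly and withhold it from the learner. Both changes cost at most the missing-mass term
$$\mu_n(Q)=\sum_yQ(y)e^{-nQ(y)/16}.$$

**Theorem 4.6.** *Let Assumption 4.1 hold, with $\ell\le1$ and $n\ge2$.*

*(a) One learner, which is given $\boldsymbol\delta$ but not $Q$, has expected risk at most $60\,\Omega(Q,\boldsymbol\delta)+\mu_n(Q)$ for every $Q$ and every admissible task with $P_Y=Q$.*

*(b) Under Assumption 4.2, every learner, even if given $Q$, has expected risk at least $\Omega(Q,\boldsymbol\delta)/30720-\mu_n(Q)$ on some admissible task with $P_Y=Q$.*

For fixed $Q$, the term $\mu_n(Q)$ decays exponentially in $n$. One learner is then asymptotically optimal, up to a constant, for all label distributions at once.

## 5. Tight and Fast Bounds for Subset Loss

In this section, we first compute the decoding risk of Subset loss. We then determine its agnostic excess risk, and finally characterize independence of $c$.

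**Lemma 5.1.** *If $\ell$ is a distance on $\mathcal Y$, then $\omega/2\le\Omega\le2\omega$. For Subset loss, also $\omega(Q,u)/2\le\Psi(u)\le2\omega(Q,u)$.*

Let all $d_j=d<n$ and write $\delta=d/n$. The benchmark is
$$R^*(P)=\inf_{f\in\mathcal F}\Pr\big(\min_jy_jf_j(x)\le1/2\big).$$
In case (V), this is the best Subset risk in the class. In case (N), it is a margin risk, and is at most four times the best Subset risk with the squared base loss. For $r\in[0,1]$, let $\mathcal E_n(Q,r)$ be the minimax value of $\mathbb E[R(h)-R^*(P)]$ over $Q$-domains whose tasks satisfy $R^*(P)\le r$.

**Theorem 5.2.** *Let Assumptions 4.1 and 4.2 hold, and define*
$$\Gamma=\Psi(\delta)+\sup_{\delta\le u\le1}\sqrt{\min\{r,\Psi(u)\}\,\Psi(u)\,\frac\delta u}.$$
*There is a universal constant $C$ such that, for Subset loss and every $Q$ and $r$,*
$$\Gamma/C\ \le\ \mathcal E_n(Q,r)\ \le\ C\ln^5(en)\,\Gamma.$$
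*The upper bound needs only Assumption 4.1.*

**Corollary 5.3.** *Let $|\mathcal C|\ge2$, $\kappa=\kappa(\mathcal C)$ and $\kappa d\le n$. For every $Q$ supported on $\mathcal C$,*
$$\Gamma\le\frac{\kappa d}n+\sqrt{\frac{r\kappa d}n},$$
*and some such $Q$ attains at least half of this bound.*

*Remark* 5.4. The effective number of labels is thus $\kappa$. Label-independent rates hold uniformly on $\mathcal C$ exactly when $\mathcal C$ is a weighted code of constant relative distance. Some examples:

- **No constraint.** The full cube has $\kappa=c$.
- **Sparsity.** Vectors with one relevant label have $\kappa=c/2$, so sparsity alone does not help.
- **Low rank.** If $\mathcal C$ spans a $k$-dimensional space, then some $k$ labels determine the rest, so $\kappa\le k$.
- **Pairwise independence.** The $2^k-1$ non-trivial parities of $k$ uniform bits have $\kappa<2$. Their means and covariances equal those of the uniform cube, so pairwise statistics cannot determine the rate.
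- **Long tails.** Suppose there is one relevant label, equal to $j$ with probability proportional to $j^{-s}$, where $s>1$. For large enough $c$, we have $\Psi(u)\asymp_s u^{1-1/s}$. Up to logarithms, the rate is $(d/n)^{1-1/s}$ for $r=0$ and $(d/n)^{\min\{1/2,\,1-1/s\}}$ for $r=1$.

The first two examples conflict with label-independent bounds that make no assumption on the labels. The conflict can also be seen directly.

**Proposition 5.5.** *For every $n$ there is a task with $c=2n$ and a shared feature map of norm one with the following property. On every sample, some $f$ with all $\|w_j\|\le\sqrt{10}$ has zero empirical risk and expected risk at least $2$. This holds for both Subset and Ranking loss with squared base losses.*

*Remark* 5.6. Hence Theorems 4.4 and 5.5 of Zhang & Zhang (2025) fail for these two losses under the constraints $\|w_j\|\le\Lambda$. Their inequality (8) replaces a sum of $c$ norms by the norm of a sum. For decoupled weights, the worst-case complexity of their projection class has order $B/\sqrt n$, rather than $B/\sqrt{nc}$.

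## 6. Tight Bounds for Hamming Loss

In this section, we show that correlations can change the Hamming risk greatly, although its Bayes predictor ignores them. Let $\pi_j=\min\{Q(y_j=1),Q(y_j=-1)\}>0$, and let all $\delta_j$ equal $u\in(0,1]$.

**Theorem 6.1.** *For Hamming loss, the following hold.*

*(a) $\Omega(Q,u)\le\frac1c\sum_j\min\{u,\pi_j\}$, with equality for independent labels.*

*(b) $\Omega(Q,u)\ge\frac u{2c}\sum_j\pi_j$.*

*(c) If $cu\le Q(y)$ for every $y$ in the support of $Q$, then $\Omega(Q,u)\ge\frac{u\log_2c}{4c}$.*

*(d) For infinitely many $c$, there is a $Q$ with all $\pi_j\ge1/c$ and $\Omega(Q,u)=O\big(\frac{u\log c}c\big)$ for all $u$.*

*Remark* 6.2. Take $\eta_j=0$, so that $u=d/n$. For balanced labels, correlations are worth only a constant factor. For imbalanced labels, they can make $n$ examples as useful as order $nc/\log c$ examples with independent labels. This factor is asymptotically optimal.

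*Remark* 6.3. A two-valued score with error $e_j$ on label $j$ has AUC risk at most $e_j/(2\pi_j)$, when ties count one half. For tasks with $\eta_j=0$ and the marginal in (d), the Macro-Averaged AUC risk is therefore $O(d\log c/n)$. This holds even for $n\ll c$, where bounds in terms of $n\pi_j$ are vacuous. The mechanism is that of zero-shot output codes (Palatucci et al., 2009).

## 7. Discussion

Our results are worst-case over tasks, given the label distribution. They do not exclude further gains from coupled weights or from a particular shared representation. The lower bounds use label-specific features and $d_j\gtrsim\log c$. Section 4 concerns total risk, and we determine agnostic excess risk only for Subset loss. Macro-Averaged AUC is not example-based, and for it we give only an upper bound.

The linear program of Lemma 4.3 and the learner of Theorem 5.2 can require exponential time. Also, when most label vectors have probability far below $1/n$, Theorem 4.6 is uninformative, although Theorems 4.4 and 5.2 still apply.

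## 8. Conclusion

We have determined how label correlations enter the minimax risk of multi-label learning with decoupled classes. The answer is a decoding risk for general metrics and a separation profile for Subset loss. It remains open to determine the agnostic excess risk for general metrics, and to remove the logarithms in Theorem 5.2.

## References

Allwein, E., Schapire, R., and Singer, Y. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 2000.

Balsubramani, A. and Freund, Y. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Busa-Fekete, R., et al. Regret bounds for multilabel classification in sparse label regimes. *NeurIPS*, 2022.

Cesa-Bianchi, N., Long, P., and Warmuth, M. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

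Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012.

Dembczyński, K., Waegeman, W., Cheng, W., and Hüllermeier, E. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 2012.

Dietterich, T. and Bakiri, G. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 1989.

Foster, D. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.

Li, X., Han, A., Jiang, J., and Gao, J. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

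Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Mazzetto, A., Menghini, C., Yuan, A., Upfal, E., and Bach, S. Tight lower bounds on worst-case guarantees for zero-shot learning with attributes. *NeurIPS*, 2022.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Palatucci, M., Pomerleau, D., Hinton, G., and Mitchell, T. Zero-shot learning with semantic output codes. *NIPS*, 2009.

Reeve, H. and Kabán, A. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin. *Ann. Statist.*, 1998.

Wang, K., He, H., Nguyen, T., Kumar, P., and Roth, D. On regularization and inference with label constraints. *ICML*, 2023.

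Wu, G. and Zhu, J. Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? *NeurIPS*, 2020.

Wu, G., Li, C., and Yin, Y. Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*, 2023.

Yu, H.-F., Jain, P., Kar, P., and Dhillon, I. Large-scale multi-label learning with missing labels. *ICML*, 2014.

Zhang, Y.-F. and Zhang, M.-L. Tight and fast bounds for multi-label learning. *ICML*, 2025.

# A. Appendix

## A.1. Appendix Outline

- A.2 collects standard facts and three lemmas about a single label.
- A.3 proves Lemma 4.3 and Theorems 4.4 and 4.6.
- A.4 proves Lemma 5.1, Theorem 5.2, Corollary 5.3 and Proposition 5.5.
- A.5 proves Theorem 6.1.

## A.2. Preliminaries

Throughout, $m=n+1$. We use three standard facts.

**(F1)** (Chernoff.) A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$, and $\Pr(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$.

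**(F2)** (Haussler et al., 1994.) If $H\subseteq\{-1,+1\}^m$ has VC dimension at most $D$, then the cube edges with both ends in $H$ can be oriented so that every out-degree is at most $D$.

**(F3)** (Donsker–Varadhan.) For distributions $\nu,\nu'$ and bounded $\xi$, we have $\mathbb E_\nu\xi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^\xi$.

Bounds of the next kind are known, in sharper forms (Cesa-Bianchi et al., 1996; Mathiasen et al., 2026). We include a short proof.

**Lemma A.1.** *Under Assumption 4.1, label $j$ can be learned with expected error at most $20(\eta_j+d_j/n)$ on every admissible task.*

*Proof.* Drop the index $j$. In case (N), start from $w_1=0$ and set $w_{t+1}=w_t-\frac12e_t\phi(x_t)$, where $e_t=\langle w_t,\phi(x_t)\rangle-y_t$. For any $w$, with residuals $e_t^*$,
$$\|w_t-w\|^2-\|w_{t+1}-w\|^2\ge e_t(e_t-e_t^*)-\tfrac14e_t^2\ge\tfrac12e_t^2-(e_t^*)^2.$$
Summing shows that a uniformly chosen iterate has expected squared risk at most $2\eta+2d/n$. This bounds the error of its sign.

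In case (V), insert the test point among the training points at a uniformly random position. Let $H_s$, for $s\ge0$, be the set of sign vectors within Hamming distance $k_s=2^sd$ of the restriction of the class to these $m$ points. If $H_s$ shatters $D\ge k_s$ positions, Sauer's lemma gives $2^D\le(eD/k_s)^{2k_s}$, so $D\le10k_s$.

Orient each cube edge as in the first $H_s$ containing it, using (F2). A vector at distance $k$ from the class has all its edges in some $H_s$ with $k_s\le\max\{d,2k\}$. Its out-degree is thus at most $20(d+2k)$. The training labels determine an edge, and we predict according to its head. The expected error is the expected out-degree of the true vector divided by $m$. Finally, $\mathbb Ek\le m\eta/4$. ∎

**Lemma A.2.** *Under Assumption 4.2, there are distinct inputs $x(i,z)$, for $i\ge1$ and $z\in\mathcal Y$, with the following property. For every $j$ and every set $I$ of at most $d_j/10$ indices, some $f\in\mathcal F_j$ satisfies $f(x(i,z))=-z_j$ for $i\in I$ and $f(x(i,z))=z_j$ for $i\notin I$.*

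*Proof.* In case (N), let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Take $x^{(j)}=z_j(\mathbf e_0+\mathbf e_i)/\sqrt2$ and $w=\sqrt2(\mathbf e_0-2\sum_{i\in I}\mathbf e_i)$. Then $\|w\|^2=2+8|I|\le d_j$.

In case (V), take $x^{(j)}=z_j(1,i,\dots,i^{d_j-1})$. Let $w$ list the coefficients of $\prod_{i\in I}((t-i)^2-\frac14)$. This polynomial in $t$ is negative on $I$ and positive at all other integers. ∎

**Lemma A.3.** *Under Assumption 4.1, for any $x_1,\dots,x_m$ there is a set $V_j\subseteq\{-1,+1\}^m$ of size at most $(2m+1)^{4d_j}$ with the following property. For every $f\in\mathcal F_j$, some element of $V_j$ equals $\operatorname{sign}f(x_t)$ at all $t$ with $|f(x_t)|>1/2$.*

*Proof.* Case (V) follows from Sauer's lemma. In case (N), the perceptron separates these points after at most $4d_j$ updates. Its output is a sum of at most $4d_j$ vectors $\pm\phi_j(x_t)$. Take the sign patterns of all such sums. ∎

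## A.3. Tight Bounds for Correlated Labels

### A.3.1. Proof of Lemma 4.3

By definition, $\Omega$ is the maximum of $\sum_zt_z$ over $t\in\mathbb R^{\mathcal Y}$ and $J\ge0$ subject to
$$t_z\le\sum_yJ(y,z)\ell(\alpha,y)\quad(\alpha\in\mathcal A),\qquad\sum_zJ(y,z)=Q(y),\qquad\sum_{y,z}J(y,z)\mathbb 1(y_j\ne z_j)\le\delta_j.$$
This program is feasible and bounded. Attach multipliers $g(\alpha\mid z)\ge0$, $\varphi(y)\in\mathbb R$ and $a_j\ge0$ to the three groups of constraints. The dual constraints are $\sum_\alpha g(\alpha\mid z)=1$ and (1). Setting $z=y$ in (1) gives $\varphi\ge0$. The remaining claims follow from the form of the dual objective. ∎

### A.3.2. Proof of Theorem 4.4

**Proof Sketch**: The upper bound combines Lemma A.1 with (1). For the lower bound, we use the worst corruption $z$ of the label vector as the input. Each label is corrupted at so few points that its class can absorb the corruptions, yet at an unseen point the learner can only decode $z$. Arguing through unseen points follows Ehrenfeucht et al. (1989).

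**Step 1** (Upper bound). Let $z(x)$ collect the predictions of Lemma A.1, and output $g(z(x))$ for an optimal triple $(g,\varphi,a)$. By (1), the expected risk on an admissible task is at most
$$\mathbb E_{P_Y}\varphi+20\sum_ja_j\delta_j.\tag{2}$$
Averaging over a $Q$-domain gives at most $20\,\Omega(Q,\boldsymbol\delta)$.

**Step 2** (The domain). Let $J$ attain $\Omega':=\Omega(Q,\boldsymbol\delta/480)\ge\Omega(Q,\boldsymbol\delta)/480$. Draw $2n$ independent pairs $(y^i,z^i)$ from $J$. Call the draw *overloaded* if, for some $j$, more than $n\delta_j/20$ pairs differ in label $j$. In that case, reset $z^i=y^i$ for all $i$. The task is uniform on the examples $(x(i,z^i),y^i)$. Its label marginal has mean $Q$.

Every such task is admissible. Indeed, Lemma A.2 corrects up to $\lfloor d_j/10\rfloor\ge d_j/20$ disagreements in label $j$. At most $n\eta_j/20$ remain, each with mass $1/(2n)$ and squared loss $4$.

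**Step 3** (Unseen points). Let $E_i$ be the event that, for every $j$, fewer than $n\delta_j/40$ of the drawn pairs other than $i$ differ in label $j$. Each count has mean at most $n\delta_j/240$. By (F1),
$$\Pr(E_i)\ge1-\sum_j2^{-d_j/40}\ge1/2.$$
Since $n\delta_j\ge40$, on $E_i$ the draw is not overloaded, whatever the $i$-th pair is.

Generate the sample by drawing $n$ uniform indices. Index $i$ is missed with probability at least $1/2$. Condition on the other pairs, the indices and the learner's randomness, and suppose that $E_i$ holds and $i$ is missed. Then the predictor $h$ is fixed, while $(y^i,z^i)$ still has law $J$. The map $z\mapsto h(x(i,z))$ is a decoder, so its expected loss is at least $\Omega'$. Averaging over $i$ gives expected risk at least $\Omega'/4$. ∎

### A.3.3. Proof of Theorem 4.6

**Step 1** (Part (a)). Apply Lemma A.1 to $\lfloor n/2\rfloor\ge n/3$ examples. Let $\widehat Q$ be the empirical label distribution of the other examples. Use an optimal triple $(g,\varphi,a)$ for $\Omega(\widehat Q,\boldsymbol\delta)$. As $\ell\le1$, we may take $\varphi\le1$. Given $\widehat Q$, the argument for (2) bounds the expected risk by
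$$\mathbb E_Q\varphi+60\sum_ja_j\delta_j\le2\,\mathbb E_{\widehat Q}\varphi+Q\{y:\widehat Q(y)<Q(y)/2\}+60\sum_ja_j\delta_j.$$
The middle term has mean at most $\mu_n(Q)$ by (F1). The other two sum to at most $60\,\Omega(\widehat Q,\boldsymbol\delta)$, and $\mathbb E\,\Omega(\widehat Q,\boldsymbol\delta)\le\Omega(Q,\boldsymbol\delta)$ by concavity.

**Step 2** (Tasks with marginal $Q$). Draw the pairs as in A.3.2, including the reset. Give example $i$ mass $\beta=1/(48n)$ if the vector $y^i$ occurs at most $24nQ(y^i)$ times in the draw, and mass zero otherwise.

For each $y$, add a *filler* example $(x(i_y,y),y)$ with a fresh index $i_y$, and give it the mass needed to make $P_Y(y)=Q(y)$. This mass is at least $Q(y)/2$. The task is admissible as before.

**Step 3** (Change of measure). Fix $i$. Let $P^{-i}$ be the task built in the same way from the other pairs. Consider the reference experiment in which the sample is drawn from $P^{-i}$. There the sample and $E_i$ are jointly independent of $(y^i,z^i)$, so
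$$\mathbb E_{\rm ref}\big[\ell(h(x(i,z^i)),y^i)\,\mathbb 1(E_i)\big]\ge\Omega'/2.$$

Write $q=Q(y^i)$. Let $G_i$ be the event that $y^i$ occurs at most $24nq-1$ times among the other pairs, and that its filler occurs at most $6nq$ times in the sample. Given $y^i$, the first condition fails with probability at most $2\cdot2^{-12nq}$. This follows from (F1) if $12nq\ge1$, and is trivial otherwise. The second fails with probability at most $2^{-6nq}$. Hence $G_i$ fails with reference probability at most $3\mu_n(Q)$.

On $E_i\cap G_i$, the true task is obtained from $P^{-i}$ by moving mass $\beta$ from the filler of $y^i$ to example $i$. That filler retains mass at least $q/2$. The ratio of the true to the reference probability of the sample is therefore at least
$$(1+2\beta/q)^{-6nq}\ge e^{-1/4}\ge3/4.$$
Summing the contributions of the $2n$ examples, the expected risk is at least
$$2n\beta\cdot\tfrac34\big(\Omega'/2-3\mu_n(Q)\big)\ge\Omega'/64-\mu_n(Q).$$
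Some task attains at least this average. ∎

## A.4. Tight and Fast Bounds for Subset Loss

### A.4.1. Proof of Lemma 5.1

Let $(y,z)$ be feasible for $\Omega$, and let $y'$ be a conditionally independent copy of $y$ given $z$. Then $y'$ is a randomized decoding of $z$, and $\Pr(y_j\ne y'_j)\le2\delta_j$. Mixing this coupling equally with the identity coupling gives $\Omega\le2\omega$.

Conversely, symmetrize an optimal coupling $(y,y')$, and let $z$ be the lexicographically smaller of the two vectors. Then $(y,z)$ is feasible, and every decoder satisfies
$$\mathbb E\,\ell(g(z),y)=\tfrac12\,\mathbb E[\ell(g(z),y)+\ell(g(z),y')]\ge\omega/2.$$

For Subset loss, every feasible coupling and every $\mathcal C$ satisfy $\Pr(y\ne y')\le2Q(\mathcal Y\setminus\mathcal C)+u\kappa(\mathcal C)$. Thus $\omega\le2\Psi$. Linear programming duality, after averaging the two potentials, gives $\varphi$ and $a\ge0$ with
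$$\mathbb 1(y\ne y')\le\varphi(y)+\varphi(y')+\Delta_a(y,y'),\qquad2\,\mathbb E_Q\varphi+u\sum_ja_j=\omega.$$
Taking $y=y'$ shows $\varphi\ge0$. The set $\mathcal C=\{\varphi\le1/4\}$ has $Q(\mathcal Y\setminus\mathcal C)\le4\,\mathbb E_Q\varphi$ and $\kappa(\mathcal C)\le2\sum_ja_j$. Thus $\Psi\le2\omega$. ∎

### A.4.2. Proof of Theorem 5.2: Upper Bound

**Proof Sketch**: We pass to a Bayesian problem by the minimax theorem and bound regret by mutual information, as in Russo & Van Roy (2016) and Bubeck et al. (2015). We split the label vectors into layers. In each layer, a small random set of labels identifies the comparator's prediction, in the spirit of Schapire et al. (1998). Layers that need more labels have less mass, and we chain across them.

**Step 1** (Layers). Let $y^\circ$ be a mode of $Q$. Any set with at least two elements has $\kappa\ge1$. So if $\Psi(\delta)<\delta$, then $\Psi(\delta)=1-Q(y^\circ)$, and predicting $y^\circ$ suffices. Assume from now on that $\Psi(\delta)\ge\delta$.

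Put $K=\lceil\log_2(1/\delta)\rceil$ and $u_k=2^k\delta$. Let $\mathcal C_k'$ attain $\Psi(u_k)$, with weights $a^k$. Since $u_K\ge1$, we may take $\mathcal C_K'=\{y^\circ\}$. Define
$$\mathcal C_k=\mathcal C_0'\cap\dots\cap\mathcal C_k',\qquad A_k=\mathcal C_k\setminus\mathcal C_{k+1}.$$
For $k<K$, the monotonicity properties of $\Psi$ give
$$Q(\mathcal Y\setminus\mathcal C_{k+1})\le4K\Psi(u_k),\qquad\sum_{k\le i<K}\sum_ja^i_j\le K\Psi(u_k)/u_k.\tag{3}$$

Set $\iota_k=\Psi(u_k)\delta/u_k$ and $b_k=\min\{r,\Psi(u_k)\}$. Then $\iota_k\le\Gamma$ and $\sqrt{\iota_kb_k}\le\Gamma$. Finally, let $\lambda_k=\min\{1/(8K),\sqrt{\iota_k/b_k}\}$, where the second entry is $+\infty$ if $b_k=0$.

**Step 2** (A Bayesian problem). Fix $x_1,\dots,x_m$ and the sets $V_j$ of Lemma A.3. View an element of $\prod_jV_j$ as a sequence $v^1,\dots,v^m\in\mathcal Y$. Consider any joint law of such a sequence and a label sequence $y^1,\dots,y^m$.

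Draw $t$ uniformly from $\{1,\dots,m\}$, and write $y=y^t$, $v=v^t$ and $W=(t,y^1,\dots,y^{t-1})$. Let $p$ be the conditional law of $y$ given $W$, and let $p^*$ be its largest value. Predicting a mode of $p$ has regret
$$\rho=\Pr(v=y)-\mathbb Ep^*.$$

Independently of everything else, put each label $j$ into a set $T_k$ with probability $1-m^{-4a_j^k}$. Two vectors at $\Delta_{a^k}$-distance $s$ agree on $T_k$ with probability $m^{-4s}$. Let $S_k=T_k\cup\dots\cup T_{K-1}$, and let $S$ denote all these sets. By (3), $\mathbb E|S_k|\le4K\ln(m)\,\Psi(u_k)/u_k$.

Given $S$, the comparator sequence restricted to the labels $S_k$ has entropy at most $4d|S_k|\ln(2m+1)$. The chain rule over $t$ therefore gives
$$I(v_{S_k};y\mid W,S)\le\frac{4d\ln(2m+1)}m\,\mathbb E|S_k|\le I_k:=C_1\ln^3(en)\,\iota_k,$$
where $C_1$ is universal. Let $y'$ be drawn from $p$, independently of $(v,S)$ given $W$. The mutual information above is the KL divergence between the laws of $(W,S,v_{S_k},y)$ and $(W,S,v_{S_k},y')$.

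**Step 3** (Approximating the comparator). Let $L$ be the set of vectors with $p$-probability at least $1/m$, so that $|L|\le m$. Put $g_K=y^\circ$. For $k=K-1,\dots,0$, let $g_k$ be the first element of $L\cap A_k$, in a fixed order, that agrees with $v$ on $S_k$. If there is none, let $g_k=g_{k+1}$. Then $g_k$ and $g_{k+1}$ are functions of $(W,S,v_{S_k})$.

Except with probability $Km^2m^{-4}\le1/m$, distinct elements of $L\cap\mathcal C_k$ differ on $S_k$ for every $k<K$. Suppose this holds and $v=y\in L\cap\mathcal C_0$. Let $k$ be the last index with $y\in\mathcal C_k$. Then $g_k=y$. For $i<k$, no element of $L\cap A_i$ agrees with $v$ on $S_i$, because $y\in L\cap\mathcal C_i$ and $y\notin A_i$. Hence $g_0=y$.

Next consider the event that $y\in\mathcal C_0\setminus L$ and $y$ agrees with $v$ on $S_0$. With $y'$ in place of $y$, its probability is at most $2/m$. Indeed, at most one element of $\mathcal C_0$ has $\Delta_{a^0}$-distance less than $1/2$ from $v$, and it contributes at most $1/m$. Any other element agrees with $v$ on $T_0$ with probability at most $m^{-2}$. By (F3), the event itself has probability at most $I_0+4/m$. Altogether,
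$$\Pr(v=y)\le\Pr(g_0=y)+\Pr(y\notin\mathcal C_0)+I_0+5/m.\tag{4}$$

**Step 4** (Chaining). Let $G=\mathbb E[p^*-p(g_0)]\ge0$ and
$$\xi_k(y)=\mathbb 1(y=g_k)-\mathbb 1(y=g_{k+1})-p(g_k)+p(g_{k+1}).$$
Since $g_K$ is constant,
$$\Pr(g_0=y)-\mathbb Ep^*=\sum_{k<K}\mathbb E\,\xi_k(y)-G.\tag{5}$$
We have $|\xi_k|\le2$ and $\mathbb E\,\xi_k(y')=0$. Apply (F3) to $\lambda_k\xi_k$ and use $e^s\le1+s+s^2$ for $s\le1$. This gives
$$\mathbb E\,\xi_k(y)\le I_k/\lambda_k+\lambda_k\sigma_k^2,\qquad\sigma_k^2:=\mathbb E\,\xi_k(y')^2.\tag{6}$$

We bound $\sigma_k^2$ in two ways. First, the variance of $\xi_k(y')$ given $(W,S,v)$ is at most $2p^*\mathbb 1(g_k\ne g_{k+1})$. If $g_k\ne g_{k+1}$, then $g_0\in A_0\cup\dots\cup A_k$, so $p(g_0)\le\Pr(y\notin\mathcal C_{k+1}\mid W)$. Hence
$$\sigma_k^2\le2G+2\Pr(y\notin\mathcal C_{k+1}).$$
Second, given $(W,S,v)$, the variable $\xi_k(y')$ has range of length at most $2$ and takes one value with probability at least $p^*$. Hence
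$$\sigma_k^2\le4\,\mathbb E(1-p^*)=4\rho+4\Pr(v\ne y).$$

Let $B_k$ be the event $\{v\ne y\}$ if $r<\Psi(u_k)$, and $\{y\notin\mathcal C_{k+1}\}$ otherwise. If $\rho\ge0$, then $\sigma_k^2\le2G+4\rho+4\Pr(B_k)$. Combining (4)–(6) with $\sum_k\lambda_k\le1/8$ yields
$$\rho\le2\Pr(y\notin\mathcal C_0)+8\sum_k\lambda_k\Pr(B_k)+2\sum_kI_k/\lambda_k+2I_0+10/m.\tag{7}$$
This is also true when $\rho<0$.

**Step 5** (Back to learning). For fixed inputs, consider the finite game in which a forecaster predicts each $y^t$ from $y^1,\dots,y^{t-1}$, and an adversary picks both sequences. The right side of (7) is affine in the adversary's mixed strategy, and we subtract it from the regret to form the payoff. By the minimax theorem, one randomized forecaster satisfies (7) for every pair of sequences, with $\rho$ its expected average regret and probabilities read as frequencies over $t$.

The learner inserts the test input at a uniformly random position among the training inputs and returns this forecaster's prediction there. Its expected risk equals the forecaster's expected average loss on $m$ i.i.d. examples.

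For any $f\in\mathcal F$, Lemma A.3 gives a comparator for which $v^t\ne y^t$ implies $\min_jy^t_jf_j(x_t)\le1/2$. Take expectations, take the infimum over $f$, and average over the domain. By (3), the term $\Pr(B_k)$ becomes at most $4Kb_k$. Since $1/\lambda_k\le8K+\sqrt{b_k/\iota_k}$, the excess risk is at most
$$2\Psi(\delta)+32K\sum_k\sqrt{\iota_kb_k}+2C_1\ln^3(en)\sum_k\big(8K\iota_k+\sqrt{\iota_kb_k}\big)+2I_0+10/m.$$
As $K\le2\ln(en)$ and $1/m\le\delta\le\Gamma$, this is $O(\ln^5(en)\,\Gamma)$. ∎

### A.4.3. Proof of Theorem 5.2: Lower Bound

**Step 1** (The first term). With $\eta_j=0$, the tasks in A.3.2 have $R^*=0$. By Lemma 5.1, $\mathcal E_n(Q,r)\ge\Psi(\delta)/7680$.

Now fix $u\in[\delta,1]$. Put $w=\omega(Q,u)$ and $b=\min\{r,w\}$. By Lemma 5.1, it suffices to prove a lower bound of order $\sqrt{bw\delta/u}$. If $b\le w\delta/u$, this quantity is at most $w\delta/u\le2\Psi(\delta)$, and we are done. Assume $b>w\delta/u$.

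**Step 2** (The domain). Let $\nu$ be a symmetric optimal coupling conditioned on $y\ne y'$, and let $\nu_1$ be its marginal. Then $b\nu_1\le Q$, and $\nu(y_j\ne y'_j)\le u/w$. Set
$$T=\Big\lceil\frac{dw}{240u}\Big\rceil,\qquad\gamma=\frac1{64}\sqrt{\frac{w\delta}{ub}}\le\frac1{64}.$$
Draw $T$ independent pairs $(y^i,\tilde y^i)$ from $\nu$, and let $z^i$ be the lexicographically smaller member of each. If more than $d/20$ pairs differ in some label, reset $z^i=y^i$ for all $i$.

Give $x(i,z^i)$ mass $b/T$. Its label vector is $y^i$ with probability $(1+\gamma)/2$ and $\tilde y^i$ otherwise. Add fillers with masses $Q(y)-b\nu_1(y)$. This is a $Q$-domain. By Lemma A.2, some $f\in\mathcal F$ equals the Bayes predictor on the support. Hence $R^*$ is the Bayes risk $b(1-\gamma)/2\le r$.

**Step 3** (Testing). As in A.3.2, with probability at least $1/2$ fewer than $d/40$ pairs other than $i$ differ in each label, and then there is no reset. Condition on such pairs and on the unordered $i$-th pair. Its two orders are equally likely. The KL divergence between the two sample laws is at most $4nb\gamma^2/T<1/2$.

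By Pinsker's inequality, the learner fails to predict $y^i$ with probability at least $1/4$. Each failure costs excess risk at least $\gamma b/T$, and no point contributes negatively. The total is at least $\gamma b/8=\sqrt{bw\delta/u}/512$. ∎

### A.4.4. Proof of Corollary 5.3

The upper bound follows from $\Psi(u)\le u\kappa$. For the converse, the dual of the program defining $\kappa$ gives a symmetric law on pairs of distinct elements of $\mathcal C$, under which each label differs with probability at most $1/\kappa$. Let $Q$ be its marginal.

For $u\le1/\kappa$, use this law with probability $u\kappa$ and the identity coupling otherwise. Then $\omega(Q,u)\ge u\kappa$, so $\Psi(u)\ge u\kappa/2$. Apply this at $u=\delta$ in the first term of $\Gamma$, and at $u=1/\kappa$ in the second. ∎

### A.4.5. Proof of Proposition 5.5

Let the input be uniform on $x_1,\dots,x_c$, where label $i$ is the only relevant label of $x_i$, and let $\phi(x_i)=(\mathbf e_0+\mathbf e_i)/\sqrt2$. Put $w_j=\sqrt2(2\mathbf e_j-\mathbf e_0)$ if $x_j$ is in the sample, and $w_j=-\sqrt2\,\mathbf e_0$ otherwise.

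Then $f(x)=y$ at sampled points. At unsampled points, all scores equal $-1$. Use the base loss $(f_j-y_j)^2$ for Subset loss and $(2-(f_p-f_q))^2$ for Ranking loss, where $p$ is relevant and $q$ is not. Both are $2$-smooth and bounded on the class by a universal constant. Both losses vanish on the sample and equal $4$ on the unsampled points, which have mass at least $1/2$. ∎

## A.5. Tight Bounds for Hamming Loss

### A.5.1. Proof of Theorem 6.1

**Step 1** (Part (a)). For each label, output $z_j$ if $u\le\pi_j$, and the majority value otherwise. This gives the upper bound. For independent labels, obtain $z$ by independently replacing each minority value with the majority value, with probability $\min\{1,u/\pi_j\}$. The Bayes error of $y_j$ given $z$ is then $\min\{u,\pi_j\}$.

**Step 2** (Part (b)). Let $y'$ be an independent copy of $y$ with probability $u$, and equal to $y$ otherwise. Then $\Pr(y_j\ne y_j')=2u\pi_j(1-\pi_j)\in[u\pi_j,u]$. Apply Lemma 5.1.

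**Step 3** (Part (c)). Let $\mathcal C$ be the support of $Q$. Let $A$ be the minimum of $\sum_ja_j$ over $a\ge0$ such that $\Delta_a\ge c\,\ell_H$ on $\mathcal C\times\mathcal C$. Two distinct vectors of $\mathcal C$ must differ in a label with $a_j\ge1$. There are at most $A$ such labels, so $|\mathcal C|\le2^A$.

Any two vectors of $\mathcal C$ differ in at most $A$ labels, and no label is constant. Hence $c\le A2^A\le4^A$, that is, $A\ge\frac12\log_2c$.

By duality, there are weights $\lambda\ge0$ on unordered pairs of distinct vectors in $\mathcal C$ with $\sum\lambda\,c\,\ell_H=A$, such that the pairs differing in any given label have total weight at most $1$. In particular, $\sum\lambda\le c$. Put mass $u\lambda/2$ on each ordering of each pair, and complete the marginals to $Q$ on the diagonal. This is possible since $cu\le Q(y)$ on $\mathcal C$. Thus $\omega(Q,u)\ge uA/c$, and Lemma 5.1 gives the claim.

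**Step 4** (Part (d)). By the Gilbert–Varshamov bound, for each $N\ge2$ there are $N$ binary words of length $s=O(\log N)$ with pairwise distance at least $s/4$. We may delete constant coordinates. Append to the $i$-th word $N$ further labels, of which only the $i$-th is relevant. Let $Q$ be uniform on these vectors, so that $c=N+s$ and $\pi_j\ge1/c$.

In any feasible coupling, the first $s$ labels force $\Pr(y\ne y')\le4u$. Two vectors differ in at most $s+2$ labels. Therefore $\Omega(Q,u)\le2\omega(Q,u)\le8u(s+2)/c$. ∎
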